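# On the intrinsic complexity of learning open hulls and their finite unions in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Kinber determined the intrinsic complexity of learning planar open hulls from texts and proposed finite unions of such hulls for further study. We extend their definition to $N^d$: each coordinate is bounded below by a sum of rounded broken lines in the other coordinates. Slopes come from a fixed $\mathbf{rat}^+$-covering set. If each line has $n\ge1$ breaks, open hulls need exactly $(d-1)n$ basic strategies, and for $d\ge3$ they are not reducible to the semi-hulls of which they are intersections. Unions of two hulls are not learnable unless $d=2$ and $n=1$. Complements of unions of $k$ hulls are always learnable. For every $k\ge d-1$, and for unbounded finite unions, they need exactly $(d-1)((d-1)n-1)+1$ basic strategies. For $1<k<d-1$ we determine the number within a factor of two.

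## 1 Introduction

This paper measures how hard it is to learn certain figures in $N^d$, and their finite unions, from positive data. As an example, take the triples of natural numbers satisfying
$$x\ge\lceil f_1(y)\rceil+\lceil f_2(z)\rceil,\qquad y\ge\lceil f_3(x)\rceil+\lceil f_4(z)\rceil,\qquad z\ge\lceil f_5(x)\rceil+\lceil f_6(y)\rceil .$$
Here each $f_i$ is a convex broken line with $n$ breaks that starts along the horizontal axis. Each inequality defines a *semi-hull*. If the slopes are small, the intersection is unbounded, and we call it an *open hull*. It has $12n$ parameters. How many successive simple strategies are needed to learn them? Is the intersection easier to learn than its parts? What changes when several hulls are united?

We use intrinsic complexity, which compares learning problems by reductions [FKS95, JS96]. The scale consists of the $Q$-classes of Jain, Kinber and Wiehagen [JKW01]. These describe sequences of two basic strategies: $INIT$, which finds the maximum of a set, and $COINIT$, which finds the minimum. Write $INIT_r$ and $COINIT_r$ for $r$ successive strategies of one kind.

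Jain and Kinber [JK99] placed the planar figures on this scale. For semi-hulls with $n$ breaks, their best possible upper bound has $2n$ components. Open hulls with $n$ breaks on each side are easier: they are equivalent to $INIT_n$, and their complements to $COINIT_n$. Jain and Kinber end by proposing the study of finite unions of open hulls.

Unions of other classes have been studied through finite elasticity [Wri89], ordinal mind change bounds [JS97], and well-quasi-orders [SA00, dBY10]. We know of no earlier work on unions of open hulls, or on these degrees in dimension above two.

Our results concern the hulls of Definition 2, which for $d=2$ are exactly those of [JK99]. They hold for every $\mathbf{rat}^+$-covering set of slopes. When every broken line has $n\ge1$ breaks, they read as follows.

a) Open hulls in $N^d$ are equivalent to $INIT_{(d-1)n}$, and their complements to $COINIT_{(d-1)n}$. Semi-hulls keep the planar upper bound of $2n$ components in every dimension. Thus the advantage of intersections over semi-hulls does not extend beyond the plane.

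b) Unions of two open hulls are not learnable, except when $d=2$ and $n=1$. In that case even the class of all finite unions is equivalent to $INIT$.

c) Complements of unions of at most $k$ hulls need at least
$$\rho_k=\min(k,d-1)\,\big((d-1)n-1\big)+1$$
components $COINIT$. This is exact for $k=1$, for $k\ge d-1$, and for unbounded finite unions. In the remaining cases $2\rho_k-1$ components suffice.

So the complexity of the complements stops growing once $d-1$ hulls are allowed. The numbers of components in low dimensions are these.

| | $k=1$ | $k=2$ | $k\ge3$ or unbounded |
|---|---|---|---|
| $d=2$ | $n$ [JK99] | $n$ | $n$ |
| $d=3$ | $2n$ | $4n-1$ | $4n-1$ |
| $d=4$ | $3n$ | between $6n-1$ and $9n-2$ | $9n-2$ |

Sections 2 and 3 fix notation and give criteria for reducibility. Section 4 defines the hulls and develops their geometry. Section 5 proves the lower bounds, and Section 6 the upper bounds for single hulls. Section 7 treats complements of unions, and Section 8 the unions themselves.

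## 2 Notation and Preliminaries

Let $N=\{0,1,\dots\}$, $N_\omega=N\cup\{\omega\}$ and $u_+=\max(u,0)$. Vectors are compared coordinatewise unless another order is named. For $x\ge0$ put $\|x\|=\max_jx_j$, and let $Box(R)=\{x\in N^d:\|x\|\le R\}$. For a nonempty tuple $\gamma$ over $N$, the tuple $\gamma^+$ is obtained by adding 1 to the last entry. It is the lexicographic successor of $\gamma$.

The tupling function $\langle\cdots\rangle$ is recursive, injective, and increasing in each argument. The canonical index $\mathrm{ind}(X)$ of a finite set increases with inclusion.

A *text* for a language lists exactly its elements, possibly with pauses. A class is *learnable* if some machine, on every text for a member, outputs a sequence of grammars converging to a grammar for that member [Gol67]. In a learnable class, every member $L$ has a finite subset that lies in no member properly contained in $L$ [Ang80].

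A *Presburger set* is a set definable in $(N,+,<)$. Inclusion and finiteness of such sets are decidable. Each is effectively a finite union of *linear sets* $y_0+Ny_1+\dots+Ny_l$ [GS66]. The vectors $y_1,\dots,y_l$ are the *periods*.

For $p\in N_\omega^e$ let ${\downarrow}p=\{p'\in N^e:p'\le p\}$. We use the following form of a lemma of Valk and Jantzen.

**Proposition 1** [VJ85] *Let $D\subseteq N^e$ be downward closed. From a decision procedure for "${\downarrow}p\subseteq D$" one can compute the finitely many minimal elements of $N^e-D$, and a finite $Y\subseteq N_\omega^e$ such that ${\downarrow}p\subseteq D$ iff $p$ is below a member of $Y$.*

PROOF. Search for a finite set $Y$ of vectors $p$ with ${\downarrow}p\subseteq D$, and a finite $Y'\subseteq N^e-D$, such that every vector of $N^e$ is below a member of $Y$ or above a member of $Y'$. This last condition is a Presburger sentence, and the search succeeds by Dickson's lemma. The minimal elements of $N^e-D$ are those of $Y'$. Since ${\downarrow}p$ is directed, ${\downarrow}p\subseteq D$ implies that $p$ is below a single member of $Y$. ∎

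## 3 Reductions and $Q$-classes

We write $\mathcal L\le\mathcal L'$ for the strong reducibility of [JS96]. It requires two computable operators. The operator $\Theta$ maps all texts for each $L\in\mathcal L$ to texts for one language $\Theta(L)\in\mathcal L'$. The operator $\Psi$ maps each sequence converging to a grammar for $\Theta(L)$ to a sequence converging to a grammar for $L$. Mutual reducibility is written $\equiv$.

For $Q\in\{INIT,COINIT\}^r$, let $\le_Q$ be the lexicographic order on $N^r$ with the coordinates marked $COINIT$ ordered in reverse. The class $\mathcal L^Q$ consists of the segments $\{y:y\le_Qc\}$ for $c\in N^r$. The constant sequences $Q$ give $INIT_r$ and $COINIT_r$. All these classes are learnable. Moreover, $\mathcal L^Q\le\mathcal L^{Q'}$ iff $Q$ is a subsequence of $Q'$ ([JKW01]; [JK99, Corollary 1]).

**Proposition 2** *Let $(L_F)$ be a uniformly recursive family with a recursive set of descriptions $F$. Suppose that from $F$ one can compute $c(F)\in N^r$ and a finite $X_F\subseteq L_F$ such that*

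*(i) $c(F)=c(F')$ implies $L_F=L_{F'}$, and*

*(ii) $X_F\subseteq L_{F'}$ implies $c(F)\le_Qc(F')$.*

*Then the family is reducible to $\mathcal L^Q$.*

PROOF. Whenever all of $X_F$ has appeared, $\Theta$ begins to enumerate the segment with top $c(F)$. By (ii), $\Theta(L_F)$ is exactly this segment. From a grammar for a segment, $\Psi$ finds its top $c$ in the limit, and then the first $F$ with $c(F)=c$. By (i), this $F$ describes the right language. ∎

**Proposition 3** *Let the sets $U_\gamma$, $\gamma\in N^r$, be uniformly recursive and strictly increasing along the lexicographic order. Then $INIT_r$ is reducible to every class containing them, and $COINIT_r$ to every class containing their complements.*

PROOF. Compute $z_\gamma\in U_{\gamma^+}-U_\gamma$. On reading $\gamma$, let $\Theta$ enumerate $U_{\gamma^+}$ in the first case and the complement of $U_\gamma$ in the second. In both cases $L=\{\gamma:z_\gamma\in\Theta(L)\}$, which gives $\Psi$. ∎

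## 4 Definitions for Open Hulls in $N^d$ and Some Propositions

Fix $d\ge2$ and a $\mathbf{rat}^+$*-covering* set $S$ of positive rationals. This means that there is a recursive increasing bijection from the integers onto $S$, that $\inf S=0$, and that $\sup S=\infty$. An example is $\{\dots,\frac13,\frac12,1,2,3,\dots\}$.

Fix also integers $n_{ij}\ge1$ for $i\ne j$ in $\{1,\dots,d\}$. Put $m_i=\sum_{j\ne i}n_{ij}$, and number the coordinates so that $m=m_1\ge\dots\ge m_d$.

**Definition 1** A *term* is a pair $(a,b)$ with an integer *break* $a\ge d-1$ and a *coefficient* $b\in S$. It stands for the function $b(u-a)_+$. It is *$R$-large* if $a\le R$ and $b\ge1/R$.

A *border* is a sum $f$ of terms $(a_1,b_1),\dots,(a_n,b_n)$ with $a_1<\dots<a_n$ and every $f(a_t)\in N$. Its *slope* is $\sum_tb_t$. The sum of its first $t$ terms, $0\le t\le n$, is a *prefix* of $f$.

For any $b\in S$, a border can be extended by a term $(a,b)$ for infinitely many $a$.

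**Definition 2** A *system* $F$ consists of borders $f_{ij}$ with $n_{ij}$ terms each. *Row $i$* of $F$ is the inequality
$$x_i\ge F_i(x):=\sum_{j\ne i}\lceil f_{ij}(x_j)\rceil .$$
Let $H(F)$ be the set of $x\in N^d$ satisfying all rows. The *slope matrix* $B$ has zero diagonal and the slope of $f_{ij}$ in position $(i,j)$. The system is *open* if some positive vector $v$ satisfies $(Bv)_i<v_i$ for all $i$. In that case $H(F)$ is an *open hull*, or simply a *hull*.

**Definition 3** $HULL_k$ is the class of unions of at least one and at most $k$ hulls. $HULL_\infty$ allows any finite nonzero number. $coHULL_k$ is the class of complements, in $N^d$, of the members of $HULL_k$. For $1\le k\le\infty$ put
$$\rho_k=1+\sum_{i=1}^{\min(k,d-1)}(m_i-1).$$

For $d=2$ the rounding has no effect, and openness says that the two slopes have product less than 1. So $HULL_1$ is then the class $OP\_HULL^{n_{21},n_{12},S}$ of [JK99]. Section 9 explains why we round each summand.

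For integers $K\ge1$ let
$$G_K=\{x\in N^d:\|x\|\le K(x_i+1)\text{ for all }i\}.$$
The *width* of a set is the least $K$ such that the set lies in $G_K$. Row $i$ bounds all coordinates linearly in $x_i$, so every finite union of hulls has a width. The width is computable, since these unions are Presburger sets.

**Proposition 4** *Let $F$ be open, with slope matrix $B$, and let $H=H(F)$.*

*(a) Let $w\ge0$ be a real vector with $(Bw)_i\le w_i$. If $x\in N^d$ has $x_j\le w_j+d-1$ for all $j$ and $x_i\ge w_i+d-2$, then $x$ satisfies row $i$.*

*(b) $H$ contains a path that starts at $(d-1,\dots,d-1)$, adds 1 to one coordinate at each step, and is unbounded in every coordinate.*

*(c) For $x\in H$, the number $F_i(x)$ is the least value that can replace $x_i$ without leaving $H$.*

PROOF. (a) All breaks are at least $d-1$, so $f_{ij}(x_j)\le B_{ij}w_j$. Hence the integer $F_i(x)$ is less than $w_i+d-1\le x_i+1$.

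(b) Let $v$ witness openness. Follow the points $x_j=\lfloor\theta v_j\rfloor+d-1$ as $\theta$ grows from 0. When several coordinates jump together, raise them one at a time. All these points lie in $H$, by (a) with $w=\theta v$.

(c) The value $F_i(x)$ does not depend on $x_i$, and lowering $x_i$ preserves the other rows. ∎

**Proposition 5** *Let $F,F'$ be open, $H=H(F)$ and $H'=H(F')$.*

*(a) If $H\cap Box(2dK)\subseteq G_K$, then all slopes of $F$ are at most $2K$.*

*(b) If $H\subseteq G_K$ and $H,H'$ agree on $Box(K(R+1))$, then $\lceil f_{ij}(u)\rceil=\lceil f'_{ij}(u)\rceil$ for all $i\neq j$ and all $u\le R$.*

PROOF. (a) Scale a witness $v$ of openness so that $\|v\|=2dK-d+1$. The point $x_j=\lfloor v_j\rfloor+d-1$ lies in $H$ and has norm $2dK$. So it lies in $G_K$, which gives $v_j\ge d$ for all $j$. Hence $B_{ij}\le v_i/v_j\le2K$.

(b) By Proposition 4(c), $F_i=F'_i$ on $H\cap Box(K(R+1))$. For $d-1\le u<R$, the path has a step that raises $x_j$ from $u$ to $u+1$. Both ends of this step lie in the box. Along it, $F_i$ grows by $\lceil f_{ij}(u+1)\rceil-\lceil f_{ij}(u)\rceil$, and similarly for $F'_i$. So the two rounded borders have the same increments, and both vanish for $u\le d-1$. ∎

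The next proposition is planar. Part (b) uses the first lattice point after a break, as in [JK99, Definition 17 and Proposition 23].

**Proposition 6** *Let $g$ be a border, possibly without terms, and let $q\ge1$ be a common denominator of its coefficients. Let $f,f'$ be borders having $g$ as a proper prefix, and let $R\ge1$ be an integer.*

*(a) If the next term of $f$ after $g$ is not $qR$-large, then $\lceil f(u)\rceil\le\lceil g(u)\rceil+1$ for all $u\le R$.*

*(b) From $g,K,R$ one can compute $R'$ with the following property. If $f,f'$ have slope at most $2K$, if $\lceil f\rceil=\lceil f'\rceil$ on $\{0,\dots,R'\}$, and if the next term of $f$ is $R$-large, then $f'$ has the same next term.*

PROOF. Let $(a,b)$ and $(a',b')$ be the next terms.

(a) This is clear if $a\ge R$. Otherwise $b<1/(qR)$. For $a<u\le R$, the number $g(u)+b(u-a)$ lies strictly between consecutive multiples of $1/q$, so it is not an integer. Hence $f$ has no further break up to $R$, and $f<g+1$ there.

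(b) Take $R'\ge3R$. Since $f(3R)\ge g(3R)+2$, part (a) shows that both next terms are $3qR$-large. Only finitely many such terms with coefficient at most $2K$ can extend $g$, and they can be listed.

For such a term $(a,b)$, let $\hat a$ be the least integer greater than $a$ for which $g(\hat a)+b(\hat a-a)$ is an integer. Take $R'$ at least as large as all these numbers.

Now $f$ has no break strictly between $a$ and $\hat a$, so $f(a)$ and $f(\hat a)$ are integers. Hence $f'(a)\le f(a)$ and $f'(\hat a)\le f(\hat a)$. The first inequality gives $a'\ge a$, so $a'=a$ by symmetry. The second then gives $b'\le b$, so $b'=b$ by symmetry. ∎

**Definition 4** Let $F$ be open and let $g=(g_{ij})$ consist of prefixes of its borders. Row $i$ is *unfinished* if some $g_{ij}$ has fewer than $n_{ij}$ terms. The *contact set* $Z(F,g)$ consists of those $x\in H(F)$ such that, for some unfinished row $i$,
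$$x_i\le\sum_{j\ne i}\lceil g_{ij}(x_j)\rceil+d-1 .$$

**Proposition 7** *The contact set is finite. Let $z$ be the largest norm of its points (0 if it is empty), and let $q$ be a common denominator of the coefficients in $g$. Then every unfinished row has a border whose next term is $q(z+1)$-large.*

PROOF. In an unfinished row, some $f_{ij}-g_{ij}$ tends to infinity. The defining inequality therefore bounds $x_j$, and the width then bounds $x$.

Suppose that an unfinished row $i$ has no next term of the stated kind. The start of the path lies in the contact set, so $z\ge d-1$. Take a point $x$ of the path with $\max_{j\ne i}x_j=z+1$, and lower $x_i$ to $F_i(x)$. By Propositions 4(c) and 6(a), the resulting point lies in the contact set. Its norm exceeds $z$, a contradiction. ∎

**Corollary 1** *If $F$ is open and $H(F)\subseteq G_K$, then each row contains a $(dK+1)$-large term with coefficient at most $2K$.*

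PROOF. For $g=0$ the contact set lies in $Box(dK)$. Apply Propositions 7 and 5(a). ∎

We call such a term a *$K$-anchor*. There are finitely many $K$-anchors.

**Definition 5** Fix $K$, and let $s_0>s_1>\cdots$ be the members of $S$ not exceeding $2K$. The pair $(p_1,p_2)\in N^2$ *codes* the term $(d-1+p_1,s_{p_2})$.

A *template* $P$ is a conjunction or disjunction of rows, intersected with a fixed Presburger set. Some of its terms are fixed and $e$ terms are left free. Unused free terms are allowed. For $p\in N^{2e}$, the set $P(p)$ is obtained by inserting the terms coded by $p$, whether or not they form borders or an open system. For $p\in N_\omega^{2e}$, put $P(p)=\bigcup_{p'\in{\downarrow}p}P(p')$.

The set $P(p)$ grows with $p$. It is effectively a Presburger set even if $p$ has entries $\omega$, by the following description. A term coded by $(\omega,p_2)$ is omitted. Terms coded by $(p_1,\omega)$, with $p_1$ finite, act as infinitesimals. That is, if $y$ is the sum of the remaining terms of $f_{ij}$ at $x_j$, then $\lceil y\rceil$ is replaced by $\lfloor y\rfloor+1$ whenever $x_j$ exceeds the break of an infinitesimal term of $f_{ij}$.

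**Proposition 8** *From a description of $U\in HULL_\infty$ one can compute a finite $Y_U\subseteq N^d-U$ such that every member of $HULL_\infty$ disjoint from $Y_U$ is contained in $U$.*

PROOF. Let $K$ be the width of $U$, and let $P$ be the conjunction of all $d$ rows with all terms free. By Proposition 1, compute the minimal finite $p$ with $P(p)\not\subseteq U$. Let $Y_U$ contain a point of $P(p)-U$ for each of them, together with $Box(2dK)-G_K$.

By Proposition 5(a), a hull disjoint from $Y_U$ has the form $P(p')$. The vector $p'$ is above none of the minimal vectors, so $P(p')\subseteq U$. ∎

## 5 $Q$-classes Which Are Reducible to $HULL_k$ and $coHULL_k$

**Theorem 1** *For $1\le k\le\infty$, $INIT_{\rho_k}\le HULL_k$ and $COINIT_{\rho_k}\le coHULL_k$.*

PROOF. The idea is as follows. Inside a hull all coordinates are comparable, so a small enough term in one variable is dominated by a term in another. The rapidly decreasing slopes of [JK99, Theorems 5 and 13] can therefore be spread over a whole row. A union of $k$ hulls can then combine $k$ rows lexicographically, provided that these rows are tight along a common ray. This is possible for $k\le d-1$.

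Formally, it suffices to treat $k\le d-1$ and to build the chain required by Proposition 3. For each sequence $\sigma$ over $N$ of length between 1 and $m$, we choose a term $(a_\sigma,b_\sigma)$. We begin with length 1, taking $b_{(0)}\le1/(2m)$. Once those terms are chosen, put
$$K_t=\big\lceil\max(1/b_{(t+1)},\ a_{(t+1)}+1)\big\rceil^d .$$
The requirements are:

(1) $a_\sigma$ is a multiple of the denominator of $b_\tau$ for every nonempty initial segment $\tau$ of $\sigma$, including $\sigma$ itself.

(2) $b_{\sigma^+}\le b_\sigma/4$ and $a_{\sigma^+}\ge a_\sigma$.

(3) If $\tau$ is a proper initial segment of $\sigma$ with first entry $t$, then $b_\sigma\le b_\tau/(mK_t)$ and $a_\sigma\ge K_t(a_\tau+d/b_\tau+1)$.

They can be met recursively by choosing first $b_\sigma$ small and then $a_\sigma$ large.

For each $i$, fix a list of $m_i$ variables in which $x_j$ occurs $n_{ij}$ times and $x_{i+1}$ comes first (indices modulo $d$). For $\alpha\in N^{m_i}$, let $F_i^\alpha$ be the row whose $s$-th term is the term of the length-$s$ initial segment of $\alpha$, applied to the $s$-th variable of the list. By (1) and (3), these terms form borders. Let $\ell_i^\alpha$ be the linear form given by their slopes. Indices $\alpha$ are compared lexicographically.

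**Claim 1** *Let $\alpha<\alpha'$, and let $t$ be the first entry of $\alpha'$. Then $F_i^{\alpha'}\le F_i^\alpha$ on $G_{K_t}$. Also, $\ell_i^{\alpha'}(w)<\ell_i^\alpha(w)$ for every positive $w$ with $\|w\|\le K_t\min_jw_j$.*

PROOF. Let $(a,b)$ and $(a',b')$ be the terms at the first position where $\alpha$ and $\alpha'$ differ, and let $x_j$ be their variable. Then $a'\ge a$ and $b'\le b/4$. Let $x\in G_{K_t}$. If all later terms of $\alpha'$ vanish at $x$, the first inequality holds border by border.

Otherwise (3) gives $K_t(x_j+1)>K_t(a'+d/b'+1)$. Hence $y=b'(x_j-a')$ exceeds $d$. Each later term of $\alpha'$ is at most
$$\frac{b'}{mK_t}\big(K_t(x_j+1)-K_t(a'+1)\big)=\frac ym .$$
If $y_0$ is the sum of the common earlier terms, then
$$F_i^{\alpha'}(x)<y_0+2y+d<y_0+4y\le F_i^\alpha(x).$$

For the linear forms, the later terms of $\alpha'$ contribute at most $b'w_j$ in total, and $2b'w_j<bw_j$. □

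For a tuple $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_d)$, let $H(\boldsymbol\alpha)$ be defined by the rows $F_i^{\alpha_i}$. Its slope matrix has row sums at most $1/2$, so it is an open hull.

Suppose that all first entries in $\boldsymbol\alpha$ are at most $t+1$. The first terms then give $x_{i+1}+1\le K_t^{1/d}(x_i+1)$ for all $i$. Hence $H(\boldsymbol\alpha)\subseteq G_{K_t}$.

**Claim 2** *Let all first entries in $\boldsymbol\alpha'$ be $2t$ or $2t+1$. Consider tuples $\boldsymbol\alpha$ whose first entries are at most $2t+1$.*

*(A) If $\alpha_i\le\alpha'_i$ for all $i$, then $H(\boldsymbol\alpha)\subseteq H(\boldsymbol\alpha')$.*

*(B) $H(\boldsymbol\alpha')$ is not covered by finitely many hulls $H(\boldsymbol\alpha)$, each of which has $\alpha_i<\alpha'_i$ for some $i<d$.*

PROOF. All these hulls lie in $G_{K_{2t}}\subseteq G_{K_{2t+1}}$, so (A) follows from Claim 1.

For (B), let $B$ be the slope matrix of $\boldsymbol\alpha'$ and $e_d$ the last unit vector. Put $w=\sum_{u\ge0}B^ue_d$. Then $w$ is positive and $w-Bw=e_d$. By Proposition 4(a), the points $x_j=\lfloor\theta w_j\rfloor+d-1$ lie in $H(\boldsymbol\alpha')$ for all $\theta\ge0$. It follows that $\|w\|\le K_{2t}\min_jw_j$.

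If $i<d$ and $\alpha_i<\alpha'_i$, then Claim 1 gives $\ell_i^{\alpha_i}(w)>(Bw)_i=w_i$. So these points violate row $i$ of $\boldsymbol\alpha$ for all large $\theta$. □

Write $\gamma\in N^{\rho_k}$ as $(t,\gamma_1,\dots,\gamma_k)$ with $\gamma_i\in N^{m_i-1}$. Put $\alpha_i=(2t,\gamma_i)$, and let $\top$ denote the index $(2t+1,0,\dots,0)$ of the appropriate length. Define
$$U_\gamma=H_1\cup\dots\cup H_k,\qquad H_l=H(\alpha_1^+,\dots,\alpha_{l-1}^+,\alpha_l,\top,\dots,\top).$$
Successors occur here only if $k\ge2$. In that case every $m_i\ge2$, so $\alpha_i^+$ still begins with $2t$.

Let $\gamma$ precede $\gamma'$ lexicographically, and use primes for the objects belonging to $\gamma'$. If $t<t'$, every index used in $U_\gamma$ is smaller than the corresponding index of $H'_1$. Claim 2 gives $U_\gamma\subsetneq H_1'$.

If $t=t'$, let $s$ be least with $\alpha_s\neq\alpha_s'$, so that $\alpha_s^+\le\alpha'_s$. Then $H_l=H'_l$ for $l<s$, and $H_l\subseteq H'_s$ for $l\ge s$. For every $l\le k$, the $l$-th index of $H_l$ is smaller than the $l$-th index of $H'_s$. Since $k<d$, Claim 2(B) gives $H'_s\not\subseteq U_\gamma$.

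In both cases $U_\gamma\subsetneq U_{\gamma'}$, and Proposition 3 applies. ∎

## 6 $Q$-classes to Which Single Hulls Are Reducible

**Theorem 2** *$HULL_1\equiv INIT_m$ and $coHULL_1\equiv COINIT_m$, where $m=\max_i\sum_{j\ne i}n_{ij}$.*

PROOF. Theorem 1 gives the lower bounds. For the upper bounds, each basic strategy measures how far the hull stays in contact with the prefixes found so far. A finite part of the hull then reveals a new term in every unfinished row.

Formally, let $F$ be open, let $H=H(F)$, and let $K$ be its width. Start with $g^0=0$. For $s=1,\dots,m$, let $z_s$ be the largest norm in $Z(F,g^{s-1})$. Put $R_s=q(z_s+1)$, where $q$ is the least common denominator for $g^{s-1}$. Obtain $g^s$ by appending to each prefix its next term, if that term exists and is $R_s$-large. By Proposition 7, $g^m=F$.

Let $M_s=M(g^{s-1},K,z_s)$ for a fixed recursive function $M$ that is nondecreasing in its last two arguments. Choose $M$ so that $M_s\ge z_s$, and so that $M_s\ge K(R'+1)$ for each $R'$ supplied by Proposition 6(b) for $g^{s-1}_{ij},K,R_s$. Define
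$$c_s(F)=\big\langle K,\ z_s,\ \mathrm{ind}(H\cap Box(M_s))\big\rangle,\qquad c(F)=(c_1(F),\dots,c_m(F)).$$
Let $X_F$ be a finite subset of $H$ that has width $K$ and contains every $H\cap Box(M_s)$. All these objects are computable from $F$. Primes will refer to a second open system $F'$.

**Claim 3** *If $g^{s-1}=g'^{\,s-1}$ and $c_s(F)=c_s(F')$, then $g^s=g'^{\,s}$.*

PROOF. The two systems have the same $K$, $R_s$ and $M_s$, and their hulls agree on $Box(M_s)$. Apply Propositions 5 and 6(b) to each pair of corresponding borders. If either next term is $R_s$-large, the two next terms coincide. Otherwise neither is appended. □

By induction, $c(F)=c(F')$ implies $F=F'$.

Now suppose that $X_F\subseteq H'$, and that $c(F)$ and $c(F')$ agree before position $s$. Then $g^{s-1}=g'^{\,s-1}$ by Claim 3. Also $K\le K'$ and $Z(F,g^{s-1})\subseteq Z(F',g^{s-1})$. So $z_s\le z'_s$ and $M_s\le M'_s$, and therefore
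$$H\cap Box(M_s)\subseteq H'\cap Box(M'_s).$$
Thus $c_s(F)\le c_s(F')$. This shows that $c(F)\le c(F')$ lexicographically, and Proposition 2 gives $HULL_1\le INIT_m$.

For complements, use the same $c$ with the sets $Y_H$ of Proposition 8. If $H'$ is disjoint from $Y_H$, then $X_{F'}\subseteq H'\subseteq H$. Hence $c(F')\le c(F)$ lexicographically, and Proposition 2 gives $coHULL_1\le COINIT_m$. ∎

Let $SEMI_d^n$ be the class of sets $\{x\in N^d:x_d\ge\sum_{j<d}\lceil f_j(x_j)\rceil\}$, where each border $f_j$ has $n$ terms. Let $Q_n$ consist of $n$ copies of $(INIT,COINIT)$. Theorem 3 of [JK99] states that $SEMI_2^n\le\mathcal L^{Q_n}$.

**Corollary 2** *For every $d\ge2$, $SEMI_d^n\le\mathcal L^{Q_n}$. If $d\ge3$ and all $n_{ij}=n$, then $HULL_1\not\le SEMI_d^n$.*

PROOF. The sections of a member of $SEMI_d^n$ by the coordinate planes $(x_j,x_d)$ belong to $SEMI_2^n$. Grammars for these sections effectively yield a grammar for the member.

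Apply the planar reduction to each section, obtaining segments with tops $c^1,\dots,c^{d-1}$. Merge the tops into the tuple whose $t$-th entry is $\langle c^1_t,\dots,c^{d-1}_t\rangle$. Merging is injective and is $\le_{Q_n}$-monotone in each argument. So the segment below the merged tuple can be enumerated from the $d-1$ segments, and it determines them. This proves the first assertion.

The second follows from Theorem 2, because $Q_n$ has only $n<(d-1)n$ entries $INIT$. ∎

## 7 Complements of Unions of Open Hulls

In this section let $r=\rho_\infty-1=\sum_{i<d}(m_i-1)$. We first cut every hull into parts, each of which involves only $d-1$ rows.

**Proposition 9** *From $K$ one can compute a finite list of templates, each with $r$ free terms and contained in $G_K$, such that every hull in $G_K$ is a union of sets $P(p)$ with $P$ in the list and $p\in N^{2r}$.*

PROOF. Code a choice of coefficients from $s_0,s_1,\dots$, one for each term of a system, by the vector of their subscripts. The vectors whose slope matrix is not open form a downward closed set. Openness is a strict inequality, so ${\downarrow}p$ contains an open vector iff the matrix obtained from $p$ by reading $s_\omega=0$ is open. Linear programming decides this.

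By Proposition 1 we can compute the minimal open vectors. Choose a rational witness $v$ for each. By Proposition 5(a), every open system whose hull lies in $G_K$ has one of these finitely many witnesses.

For each such $v$ and each $i$, let $W(v,i)$ be the set of $x\in N^d$ for which $\theta=\max_j(x_j-d+2)/v_j$ is attained at $j=i$. For fixed $v$, these sets cover $N^d$. A system with witness $v$ satisfies row $i$ throughout $W(v,i)$. Indeed, if $\theta\ge0$, apply Proposition 4(a) with $w=\theta v$. If $\theta<0$, all terms vanish at $x$.

The list consists of the conjunctions of the rows $l\ne i$, intersected with $G_K\cap W(v,i)$, in which one term of each row is fixed to be a $K$-anchor. We include all choices of $v$, of $i$, and of the anchors and their positions. Each template has $\sum_{l\ne i}(m_l-1)\le r$ free terms, and we pad this number to $r$. By Corollary 1, the list has the required property. ∎

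**Proposition 10** *There is an injective map $c:HULL_\infty\to N^{r+1}$, computable from descriptions, such that $U\subseteq U'$ implies $c(U)\le c(U')$ lexicographically. A union of smaller width has a smaller value.*

PROOF. We list the maximal parts of $U$ according to how many of their terms have gone to a limit. This is the usual way to rank downward closed subsets of $N^e$; compare [AP04] and, in learning theory, [SV01]. Used directly, it would give $2r+1$ components. The additional point is that the two limits of a term, a break tending to infinity and a coefficient tending to zero, need be counted only once.

Formally, let $K$ be the width of $U$. A *piece* is a pair $\pi=(P,p)$, with $P$ in the list for $K$ and $p\in N_\omega^{2r}$. Write $[\pi]=P(p)$. The piece is *ordinary* if $p$ has no entry $\omega$. Only pieces with the same template are compared.

The *type* $\bar\pi$ is the piece obtained by replacing each pair $(\omega,p_2)$ by $(\omega,\omega)$, and each pair $(p_1,\omega)$ with $p_1$ finite by $(0,\omega)$. Its *rank* is the number of pairs containing $\omega$. Order types pair by pair: finite pairs are compared coordinatewise, and
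$$\text{every finite pair}\ \sqsubset\ (0,\omega)\ \sqsubset\ (\omega,\omega).$$
The map $\pi\mapsto\bar\pi$ is monotone, and so is rank. Each type has only finitely many types of the same rank below it. Furthermore,

(4) $[\bar\pi]\subseteq[\pi]$, and if $\bar\pi\sqsubseteq\xi$ then $[\pi]-[\xi]$ is finite.

The first part follows from the description after Definition 5. For the second, replace each $(0,\omega)$ in $\xi$ by $(a,\omega)$, with $a$ so large that the resulting piece $\xi'$ is coordinatewise above $\pi$. The sets $[\xi]$ and $[\xi']$ agree at points whose coordinates all exceed $a+d-1$. These are all but finitely many points of $G_K$.

Let $E$ be the set of types $\xi$ such that $\xi\sqsubseteq\bar\pi$ for some piece with $[\pi]\subseteq U$. By Proposition 1, $E$ is the downward closure of a computable finite set of generators. Let $E_{>s}$ be the downward closure of the members of $E$ of rank greater than $s$. Put
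$$A_s=\{\xi\in E-E_{>s}:\xi\text{ has rank }s\}\qquad(0\le s\le r).$$
Each member of $A_s$ lies below a generator of rank exactly $s$. So $A_s$ is finite and computable. Also, $E_{>s}$ is the downward closure of $A_{s+1}\cup\dots\cup A_r$.

Let $V$ be the union of the sets $[\xi]$ over the maximal members $\xi$ of $E_{>0}$. Each such $\xi$ is the type of a piece contained in $U$, so $V\subseteq U$ by (4). Let $D$ be the set of ordinary pieces $\pi\in E_{>0}$ with $[\pi]\subseteq U$, and put
$$J=\Big(\bigcup_{\pi\in D}[\pi]\Big)-V .$$

**Claim 4** *$J$ is finite and computable, and $U=V\cup J\cup\bigcup_{\xi\in A_0}[\xi]$.*

PROOF. The set $D$ is downward closed. All ordinary pieces coordinatewise below a piece $\pi$ lie in $D$ iff $[\pi]\subseteq U$ and $\bar\pi\in E_{>0}$. (For non-ordinary $\pi$, the first condition implies the second.) This is decidable. Proposition 1 therefore expresses $\bigcup_{\pi\in D}[\pi]$ as a finite union of sets $[\pi]$ with $\bar\pi\in E_{>0}$. By (4), each has only finitely many points outside $V$. So $J$ is a finite, effectively given Presburger set.

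A member of $A_0$ lies coordinatewise below an ordinary piece contained in $U$. Hence the right side of the equation lies in $U$. Conversely, by Proposition 9, $U$ is a union of ordinary pieces. Each of them belongs to $A_0$ or to $D$. □

For each $K$ there are finitely many types of rank $r$. List all possible pairs $(K,A_r)$ by increasing $K$, and for equal $K$ by increasing $\mathrm{ind}(A_r)$. Let $\mathrm{pos}(K,A_r)\in N$ be the position in this list. For $r\ge1$ define
$$c(U)=\big(\mathrm{pos}(K,A_r),\ \mathrm{ind}(A_{r-1}),\dots,\mathrm{ind}(A_1),\ \langle\mathrm{ind}(A_0),\mathrm{ind}(J)\rangle\big).$$
For $r=0$ we have $V=J=\emptyset$, and we put $c(U)=\mathrm{pos}(K,A_0)$. The value depends only on the set $U$. By Claim 4, it determines $U$.

Let $U\subseteq U'$. If the widths differ, the first component increases. Otherwise $E\subseteq E'$. If $A_{s'}=A'_{s'}$ for all $s'>s$, then $E_{>s}=E'_{>s}$, and hence $A_s\subseteq A'_s$. When this applies to $s=0$, we also have $V=V'$ and $J\subseteq J'$. So the first component in which $c(U)$ and $c(U')$ differ is larger for $U'$. ∎

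**Theorem 3** *For $d-1\le k\le\infty$, $coHULL_k\equiv COINIT_{\rho_\infty}$, where $\rho_\infty=1+\sum_{i<d}(m_i-1)$.*

PROOF. Theorem 1 gives the lower bound. For the upper bound, apply Proposition 2 with the map $c$ of Proposition 10 and the sets $Y_U$ of Proposition 8. ∎

For smaller $k$, a different decomposition gives a bound proportional to $k$.

**Theorem 4** *For finite $k$, $coHULL_k\le COINIT_{2k(m-1)+1}$.*

PROOF. Put $e=k(m-1)$, and let $U\in HULL_k$ have width $K$. Consider the finitely many templates that are disjunctions of $k$ rows, each with one term fixed to a $K$-anchor. Pad them to $e$ free terms. By distributivity and Corollary 1, $U$ is the intersection of those sets $P(p)$, with $p$ finite, that contain it.

Let $E$ be the set of pairs $(P,p)$, $p\in N_\omega^{2e}$, such that no $p'\in{\downarrow}p$ has $U\subseteq P(p')$. For fixed $K$, the set $E$ is downward closed, grows with $U$, and determines $U$. Define $A_0,\dots,A_{2e}$ as before, now using the coordinatewise order and taking the rank to be the number of entries $\omega$. The same argument shows that
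$$c(U)=\big(\mathrm{pos}(K,A_{2e}),\ \mathrm{ind}(A_{2e-1}),\dots,\mathrm{ind}(A_0)\big)$$
is injective and monotone. By Propositions 1, 2 and 8, it remains to decide whether some $p'\in{\downarrow}p$ has $U\subseteq P(p')$.

By monotonicity, we may keep the finite entries of $p$, give all breaks coded by $\omega$ a common value $a$, and give all coefficients coded by $\omega$ a common value $\varepsilon$. Call a row *soft* if it contains one of the latter coefficients. Let $X_a$ be the set of points of $U$ that satisfy no non-soft row. The relation $x\in X_a$ is Presburger in $(a,x)$.

To a soft row with left side $x_i$, associate the form $x_i-\sum_j\beta_jx_j$, where the $\beta_j$ are its slopes at $\varepsilon=0$. Let $\lambda(x)$ be the maximum of these forms, or $-\infty$ if there are none. For fixed $a$, a suitable $\varepsilon$ exists iff

(i) each point of $X_a$ satisfies a soft row for some $\varepsilon$, and

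(ii) for some $\eta>0$, all but finitely many $x\in X_a$ have $\lambda(x)\ge\eta\|x\|$.

Indeed, a point of $G_K$ satisfying a soft row has $\lambda(x)\ge\varepsilon\|x\|/K-O(1)$, so both conditions are necessary. Conversely, by (ii), any $\varepsilon\le\eta/(2m)$ works for all but finitely many points. By (i), a smaller $\varepsilon$ works for the rest.

Condition (i) is Presburger in $a$, by the description after Definition 5. For (ii), write $\{(a,x):x\in X_a\}$ as a finite union of linear sets. The section of a linear set at $a$ is a finite union of translates of the monoid generated by its periods with first coordinate 0.

Call the linear set *bad* if the real cone of those periods contains a nonzero $w$ with $\lambda(w)\le0$. Linear programming decides this. In a bad set, $w$ can be taken in the monoid, so a nonempty section violates (ii). In any other set, compactness gives $\eta>0$ with $\lambda(w)\ge2\eta\|w\|$ on the cone, so its sections satisfy (ii).

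Thus (ii) says that every bad set has an empty section at $a$. This is again Presburger in $a$, so the existence of $a$ is decidable. ∎

If all $m_i$ are equal and $k\le d-1$, the bound of Theorem 4 has $2\rho_k-1$ components.

## 8 Unions of Open Hulls

The condition $m=1$ means that $d=2$ and $n_{12}=n_{21}=1$.

**Theorem 5** *(a) If $m=1$, then $HULL_k\equiv INIT$ for $1\le k\le\infty$.*

*(b) If $m\ge2$, then $HULL_k$ is not learnable for $2\le k\le\infty$.*

PROOF. (a) Theorem 1 gives the lower bound. Here $r=0$, so the map $c$ of Proposition 10 takes values in $N$. By Corollary 1, each $G_K$ contains only finitely many members of $HULL_\infty$, and they can be listed.

For $U$ of width $K$, choose a finite $X_U\subseteq U$ of width $K$ that meets $U-U'$ for every listed $U'\not\supseteq U$. If $X_U\subseteq U'$, then either $U'$ has greater width or $U\subseteq U'$. In both cases $c(U)\le c(U')$. Apply Proposition 2.

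(b) The idea is to send one break of a hull to infinity. The limit has a term too few, but a second hull hides this defect.

Formally, fix $b\in S$ with $b\ge2$. Put $\beta=n_{21}b$ and $\delta=1/(2d(\beta+2))$. A slope matrix with one entry at most $\beta+1$ and all others at most $\delta$ is open. A witness has $v_i=\beta+2$ for the row $i$ of the exceptional entry, and 1 elsewhere.

Choose rows $2,\dots,d$ with all slopes at most $\delta$. Let $K$ be such that row 2 implies $\|x\|\le K(x_2+1)$. Put $\eta=\min(\delta/2,\ 1/(4\beta dK))$. Choose row 1 with all slopes at most $\eta$, but with only $n_{12}-1$ terms in $f_{12}$. Let $A$ be the set defined by these $d$ rows.

Since $m_1\ge2$, row 1 still has a term. So it bounds some $x_j$ linearly in $x_1$, and row $j$ bounds all coordinates linearly in $x_j$. Hence $A\subseteq G_{K'}$ for some $K'$.

Let $A'$ be obtained by appending to $f_{12}$ a term with coefficient at most $\eta$. For each of the infinitely many admissible $u$, let $A_u$ be obtained by appending $(u,b)$ instead. These are open hulls. The sets $A_u$ increase with $u$, and their union is $A$.

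Put $R=4d(\beta+1)+3$. Let $C$ be a hull in which all coefficients of $f_{21}$ equal $b$, all other slopes are at most $\min(\delta,1/(4dK'))$, and all breaks are at least $K'(R+1)$.

We show that $A-A'\subseteq C$. A point $x\in A-A'$ violates row 1 of $A'$. So $x_1<2d\eta\|x\|+d$, which gives
$$\beta x_1\le(x_2+1)/2+\beta d .$$
If some coordinate of $x$ is below $R$, then $\|x\|\le K'(R+1)$, and all terms of $C$ vanish at $x$. Otherwise the right side of row $i$ of $C$ is at most
$$(x_i+1)/2+\beta d+(x_i+1)/4+d\le x_i ,$$
where the first two summands are needed only for $i=2$. In both cases $x\in C$.

Consequently $A\cup C=A'\cup C$ belongs to $HULL_2$. It is the increasing union of the members $A_u\cup C$. Each of these is a proper subset, because for large $t$ the point $(t,\dots,t)$ lies in $A$ but violates row 1 of $A_u$ and row 2 of $C$. So every finite subset of $A\cup C$ lies in a strictly smaller member of $HULL_2$. By the condition recalled in Section 2, no class containing $HULL_2$ is learnable. ∎

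## 9 Conclusions

For the planar open hulls of Jain and Kinber, the case of finite unions is now settled. Their upper bound for complements extends unchanged to arbitrary finite unions. Their upper bound for the hulls extends only when each side has one break; otherwise two hulls already destroy learnability. In dimension three and above, intersections are no longer reducible to semi-hulls, and unions strictly raise the degree of the complements.

The rounding in Definition 2 cannot simply be omitted. Let $d=3$, let all $n_{ij}=2$, and suppose that $\frac12,\frac13,\frac16\in S$. Among integers, the borders
$$f=\tfrac13(u-a)_++\tfrac16(u-a-3)_+\qquad\text{and}\qquad f'=\tfrac12(u-a-1)_+$$
differ only at $a+1$ and $a+2$, where their values lie in $[0,\frac23]$. Fix rows 1 and 2 with small slopes, and fix the first break of $f_{32}$. If $a$ is large and the slope of $f_{32}$ is then chosen small, these two rows force $0<f_{32}(x_2)\le\frac13$ whenever $x_1\in\{a+1,a+2\}$. Without rounding, the choices $f_{31}=f$ and $f_{31}=f'$ then define the same set. Appending ever more distant terms with coefficient $\frac16$ to $f'$ exhibits this set as an increasing union of smaller members. So that class is not learnable.

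We have not determined the exact degree of $coHULL_k$ for $1<k<d-1$. The first open case is $d=4$, $k=2$. We do not know whether $\rho_k$ components suffice there, or whether the answer depends on $S$.
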